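# Limit Laws for the SINR at the LMMSE Estimator Output with PSK Signatures and an Arbitrary Bounded Variance Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Signal to Interference plus Noise Ratio (SINR) at the output of the Linear Minimum Mean Squared Error estimator in the large dimension regime. Signatures of constant modulus are known to minimize the asymptotic variance of the SINR. For these signatures, however, the known Central Limit Theorem (CLT) for general variance profiles requires the user of interest to overlap with a positive fraction of the other users. We determine the fluctuations without any overlap condition, for i.i.d. PSK signatures of order at least three and any bounded variance profile.

The SINR is deterministic when the user's component in the user–chip graph is a tree. Otherwise, it fluctuates around a ratio of matching polynomials, with a variance for which we give an explicit equivalent, however small it is. The possible limit laws are exactly those of sums of a Gaussian variable and of independent, signed and centered squared lengths of planar random flights. We deduce a necessary and sufficient condition for the CLT, and a sharp overlap threshold for the classical Gaussian approximation.

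**Index Terms.** Central Limit Theorem, LMMSE, Matching Polynomial, MC-CDMA, PSK Signatures, Random Matrix Theory.

## I. Introduction

Random matrix theory is a standard way of assessing linear receivers in multi-user systems. An $N$-dimensional observation $\Sigma\mathbf s+\mathbf n$ carries $K+1$ uncorrelated symbols of unit power, in white noise of variance $\rho>0$. Write $\Sigma=[y\ \ Y]$, where $y$ is the column of user $0$. The Linear Minimum Mean Squared Error (LMMSE) estimator of that user's symbol has the SINR
$$\beta_K=y^*(YY^*+\rho I)^{-1}y .$$
We consider the variance profile model
$$\Sigma_{nk}=\frac{\sigma_{nk}}{\sqrt K}W_{nk},\qquad 1\le n\le N,\quad 0\le k\le K,$$
with i.i.d. standardized $W_{nk}$, and put $D_k=\operatorname{diag}(\sigma_{1k}^2,\dots,\sigma_{Nk}^2)$.

Kammoun, Kharouf, Hachem and Najim [1, Theorem 3] proved that $\sqrt K(\beta_K-\bar\beta_K)/\Theta_K\to\mathcal N(0,1)$, for explicit $\bar\beta_K$ and $\Theta_K$. Besides moment conditions, a bounded profile and a lower bound on the power of every user, they assume that
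$$\mathbb E|W_{10}|^4>1\qquad\text{or}\qquad \liminf_K\frac1{K^2}\operatorname{tr}\Big(D_0\sum_{k=1}^KD_k\Big)>0.\tag{1}$$
They also observe that $\Theta_K^2$ is smallest when $|W_{10}|=1$, as for Phase Shift Keying (PSK) signatures. Condition (1) thus leaves out the most favorable situation: the best signatures, and a user who is well separated from the others.

It is natural to ask what randomness remains in this situation. We answer this question for PSK signatures of order at least three, assuming only that the profile and the ratio $N/K$ are bounded.

- Theorem 1 gives a centering and an equivalent of the variance that hold at every scale. The variance ranges from order $1/K$ down to values that are super-exponentially small in $K$.
- Theorem 2 identifies all the possible limit laws, and gives a necessary and sufficient condition on the profile for a Gaussian limit.
- Corollary 1 shows that the CLT of [1] remains true when $\operatorname{tr}(D_0\sum_{k\ge1}D_k)\gg K^{3/2}$. It can fail when this trace is asymptotic to any fixed positive multiple of $K^{3/2}$.

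### Applicative contexts

In uplink MC-CDMA, the $W_{nk}$ are signature chips, and $\sigma_{nk}^2$ is proportional to the power received from user $k$ on subcarrier $n$. With PSK chips, (1) fails when user $0$ shares its band with $o(K)$ users, or when the other users reach this band only through vanishing leakage. The Gaussian approximation may then be optimistic. With one interferer on a wide band, the 1% outage level lies about $3.6$ standard deviations below the mean, instead of $2.3$.

### About the literature

CLTs for the SINR were obtained in [2] for a constant profile, in [3] for unequal user powers, and in [1] for the model above. Non-Gaussian tails for correlated Gaussian channels are studied in [4]. For Gram matrices with a variance profile, the fluctuations of the log-determinant are treated in [5], and those of linear spectral statistics under random sparsification in [6].

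Entries of functions of sample covariance matrices with equal variances have Gaussian fluctuations [7]. For Wigner matrices, a single matrix entry may contribute a non-Gaussian term [8]. Both results concern the usual scale $K^{-1/2}$.

The closest result in spirit is that of Bhattacharya, Das, Mukherjee and Mukherjee [9]. They classify the limits of quadratic forms with deterministic $\{0,1\}$ coefficients, and our separation of heavy and light vertices is of the same kind as theirs. Here the matrix of the form is a random resolvent, and the leading fluctuation may have arbitrarily high degree in the $W_{nk}$. Our centering rests on the identity of Godsil and Gutman [10] between expected determinants and the matching polynomial of Heilmann and Lieb [11].

### Principle of the approach

With PSK signatures, all the randomness lies in the phases accumulated around the cycles of the user–chip graph. We grow a tree of strongest paths from user $0$ and remove the phases on it. We stop when the weight of the paths is slightly above the size of the fluctuations. A Schur complement then reduces the SINR to a quadratic form whose fluctuations are of order one, whatever the depth of the tree.

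### Paper organization

Section II introduces the deterministic approximations. Section III states the main results, and Section IV illustrates them. The theorems are proved in Section V, and the intermediate results in the Appendix.

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector. The $L^q$ norm of a random variable is $\|\cdot\|_q$, with $q<\infty$. The restriction of a vector $p$ to a set $U$ is $p_U$, extended by zero when needed. The vector $t$ defined below also stands for $\operatorname{diag}(t)$ when it is used as a matrix.

Positive constants $c,C$ depend neither on $K$ nor on the profile, and $\asymp$ denotes equality up to such constants. Throughout,
$$\lambda=\log K,$$
and $\tilde O$ hides powers of $\lambda$.

## II. First Order Results: The Deterministic Approximations

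The noise variance $\rho$ is fixed, and we make two assumptions.

**A1.** The $W_{nk}$ are i.i.d. and uniform on a fixed group $\mathbb U$. This group is either the unit circle or the set of $M$-th roots of unity, with $M\ge3$.

**A2.** There are constants $\sigma_{\max},C_0$ such that $0\le\sigma_{nk}\le\sigma_{\max}$ and $N\le C_0K$.

A uniform variable $\omega$ on $\mathbb U$ is called a *PSK variable*. It satisfies $\mathbb E\omega=\mathbb E\omega^2=0$. As in [1], binary signatures are excluded.

Consider the bipartite graph whose vertices are the users $k$ and the chips $n$, with weights
$$x_{nk}=x_{kn}=\frac{\sigma_{nk}^2}{\rho K}\le\epsilon:=\frac{\sigma_{\max}^2}{\rho K}.$$
Its edges are the pairs of positive weight. The SINR depends only on the connected component $\mathcal G$ of user $0$, so we discard the other components. Let $X=(x_{uv})$ and $\deg v=\sum_ux_{uv}$. There are $O(K)$ vertices, so $\deg v\le\kappa$ and $\|X\|\le\kappa$ for a constant $\kappa$. We take $K$ large, and in particular $\epsilon\le1/2$.

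**Lemma 1.** *On any finite weighted graph with degrees at most $\kappa$, the system*
$$1/t_v=1+(Xt)_v\tag{2}$$
*has a unique positive solution, and $(1+\kappa)^{-1}\le t_v\le1$. Moreover:*

1. *If $0<m_v\le1$ and $|1/m_v-1-(Xm)_v|\le a$ for all $v$, then $\|m-t\|_\infty\le(1+\kappa)a$.*
2. *The eigenvalues of $t^{-2}-X$ are at least $(1+\kappa)^{-1}$. The matrix $\Pi=(t^{-2}-X)^{-1}$ satisfies $\Pi\ge t^2$ entrywise.*

### A. The classical approximation

Let $t^0,\Pi^0$ be associated with the graph $\mathcal G-0$. On the chips, $t^0$ is the diagonal of the matrix $\rho\mathbf T(-\rho)$ of [1]. Let $g$ be the vector, supported on the users $k\ge1$, with entries
$$g_k=K\sum_nx_{n0}x_{nk}(t_n^0)^2\asymp\frac1K\operatorname{tr}D_0D_k .$$
Under A1, the quantities of [1] are
$$\bar\beta_K=\sum_nx_{n0}t_n^0,\qquad\Theta_K^2=\frac1Kg^{\mathrm T}\Pi^0g\asymp\frac{\|g\|^2}K .$$
Indeed, by a Schur complement, the user block of $\Pi^0$ is the matrix $(\mathbf I-\mathbf A)^{-1}\boldsymbol\Delta^{-1}$ of [1].

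### B. The matching approximation

When (1) fails, the error of $\bar\beta_K$ can be much larger than the fluctuations (Section IV-B). We therefore use another centering. Let
$$\mathcal M(\mathcal G)=\sum_{\mathfrak m}\prod_{e\in\mathfrak m}x_e,\qquad \beta_K^\circ=\frac{\mathcal M(\mathcal G)}{\mathcal M(\mathcal G-0)}-1,$$
where $\mathfrak m$ runs over the matchings of $\mathcal G$, including the empty one.

**Proposition 1.** *Under A1,*
$$1+\beta_K=\frac{\det(I+\Sigma\Sigma^*/\rho)}{\det(I+YY^*/\rho)},\qquad 1+\beta_K^\circ=\frac{\mathbb E\det(I+\Sigma\Sigma^*/\rho)}{\mathbb E\det(I+YY^*/\rho)}.$$
*If $\mathcal G$ is a tree, then $\beta_K=\beta_K^\circ$.*

*Proof.* The first identity is the rank one determinant formula. By Cauchy–Binet, $\det(I+\Sigma\Sigma^*/\rho)$ is the sum of the squared moduli of the square minors of $\Sigma/\sqrt\rho$. The expectation of each term is the total weight of the perfect matchings of its rows and columns. This gives the second identity.

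Multiplying rows and columns by elements of $\mathbb U$ changes neither determinant. On a tree, such multiplications remove all the phases. ∎

## III. Second Order Results: The Variance and the Limit Laws

### A. The variance

For a vertex $v$, let $\pi_v$ be the largest product of edge weights along a path from $0$ to $v$, with $\pi_0=1$. Then
$$x_{uv}\pi_u\le\pi_v\quad\text{for all }u,v.\tag{3}$$
For each $v\ne0$, choose a *parent* $v^-$ such that $\pi_v=x_{vv^-}\pi_{v^-}$. Ties are broken arbitrarily. This defines a spanning tree, and the other edges are called *chords*. Let $X'=(x'_{uv})$ be the weight matrix of the chords, and put
$$\phi=X'\pi,\qquad\Omega_K=\pi^{\mathrm T}\phi+\|\phi\|^2 .$$
Note that $\Omega_K>0$ if and only if $\mathcal G$ contains a cycle.

The number $\Omega_K$ gives the order of the variance. To obtain the constant, let $t,\Pi$ be associated with $\mathcal G$, and define
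$$\frac1{\hat t_v}=1+\sum_{u\ne v^-}x_{vu}t_u,\qquad p_0=1,\qquad p_v=\hat t_v^{\,2}x_{vv^-}p_{v^-},\qquad\varphi=X'p,$$
$$V_K=p^{\mathrm T}\varphi+\varphi^{\mathrm T}\Pi\varphi-\sum_{u,v}(t_vx'_{vu}p_u)^2.\tag{4}$$

**Theorem 1.** *Assume A1 and A2, and that $\mathcal G$ contains a cycle for every large $K$. Then $V_K\asymp\Omega_K$ for large $K$. The variables*
$$\chi_K=\frac{\beta_K-\beta_K^\circ}{\sqrt{V_K}}$$
*are bounded in every $L^q$, and $\mathbb E\chi_K\to0$, $\mathbb E\chi_K^2\to1$.*

### B. The limit laws

A *flight* is a random variable
$$S=b\gamma+\sum_{i\ge1}a_i\omega_i,$$
where $b\ge0$ and the *steps* $a_i$ are real and square summable. The variable $\gamma\sim\mathcal{CN}(0,1)$ and the PSK variables $\omega_i$ are independent. Put $\xi(S)=|S|^2-\mathbb E|S|^2$, so that
$$\operatorname{Var}\xi(S)=(\mathbb E|S|^2)^2-\sum_ia_i^4.$$
Consider the variables
$$\Xi=\tau\mathsf N+\sum_{j\ge1}\varsigma_j\,\xi(S_j),\tag{5}$$
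where $\tau\ge0$, $\varsigma_j=\pm1$, and $\sum_j\operatorname{Var}\xi(S_j)<\infty$. The variable $\mathsf N\sim\mathcal N(0,1)$ and the flights $S_j$ are independent. Let $\mathcal L$ be the set of laws of the form (5) with variance one.

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *Every subsequential limit in distribution of $\chi_K$ belongs to $\mathcal L$.*
2. *$\chi_K\to\mathcal N(0,1)$ in distribution if and only if*
$$\frac1{\Omega_K}\Big(\max_v\phi_v^2+\max_{u,v}x'_{uv}\pi_u\pi_v\Big)\longrightarrow0.\tag{6}$$

*Conversely, every law in $\mathcal L$ is the limit of $\chi_K$ for some sequence of bounded profiles with $N=K$.*

**Remark 1.** Condition (6) requires each of the terms $\phi_v^2$ and $x'_{uv}\pi_u\pi_v$ that make up $\Omega_K$ to be negligible. It does not involve the order of the constellation.

**Remark 2.** The dominant cycles may be arbitrarily long, so one could expect limits built from products of many Gaussian variables. Theorem 2 shows that the limit always has a representation of degree at most two.

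The next statement describes a range in which the centering and the variance of [1] remain correct. Its hypothesis holds, for instance, as soon as one interferer satisfies $\operatorname{tr}D_0D_k\ge cK$.

**Corollary 1.** *Assume A1, A2 and $\liminf K\Theta_K^2>0$. Put $\mu_k=t_k^0g_k/(\sqrt K\Theta_K)$. Then the mean and the variance of $\sqrt K(\beta_K-\bar\beta_K)/\Theta_K$ tend to $0$ and $1$. The Lévy distance between its law and the law of*
$$\Big(1-\sum_k\mu_k^2\Big)^{1/2}\mathsf N-\sum_k\mu_k(|\gamma_k|^2-1)$$
*tends to zero, where $\mathsf N\sim\mathcal N(0,1)$ and the $\gamma_k\sim\mathcal{CN}(0,1)$ are independent. It converges to $\mathcal N(0,1)$ if and only if $\max_kg_k/\|g\|\to0$.*

*In particular, under A1 and A2, the CLT of [1] holds whenever $K^{-3/2}\operatorname{tr}(D_0\sum_{k\ge1}D_k)\to\infty$.*

## IV. Examples

### A. One interferer

Let users $0$ and $1$ occupy the same $m\ge2$ chips, with weight $\epsilon$, and let the other users occupy other chips. A direct computation gives
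$$\beta_K-\beta_K^\circ=-\frac{\epsilon^2}{1+m\epsilon}\,\xi(\omega_1+\dots+\omega_m).$$
For fixed $m$, the variance is equivalent to $m(m-1)\epsilon^4$. This agrees with (4), whose terms give $[2(m-1)+(m-1)^2-(m-1)]\epsilon^4$. If $m\to\infty$, the standardized limit is $1-|\gamma|^2$, whose 1% quantile is $1-\log100\approx-3.6$.

### B. A ring

Let $\mathcal G$ be a cycle with $2j$ edges of weight $\epsilon$. Proposition 1 gives
$$\beta_K-\beta_K^\circ=\frac{2(-1)^{j-1}\epsilon^j\operatorname{Re}\omega}{\mathcal M(\mathcal G-0)},$$
and $j$ may be of order $K$. For fixed $j\ge4$, expanding (2) gives $\bar\beta_K-\beta_K^\circ\sim2\epsilon^3$ and $\Theta_K^2/K\sim2\epsilon^4$, whereas $V_K\sim2\epsilon^{2j}$. Both the classical centering and the classical variance fail.

### C. Sharpness of the threshold $K^{3/2}$

Take $N=K$ and fix $a>0$. Users $0$ and $1$ have $\sigma_{nk}^2=1$ on the first half of the chips, and $0$ on the second half. The other users have $\sigma_{nk}^2=aK^{-1/2}$ on the first half, and $1$ on the second half.

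All the assumptions of [1] hold except (1), and $\operatorname{tr}(D_0\sum_{k\ge1}D_k)\sim aK^{3/2}/2$. We have $g_1\asymp1$ and $g_k=aK^{-1/2}g_1$ for $k\ge2$. Hence $\max_kg_k/\|g\|\to(1+a^2)^{-1/2}$, and the CLT fails for every $a$.

## V. Proofs of Theorems 1 and 2

### A. Preliminaries

In this subsection, the graph is any weighted bipartite graph with $O(K)$ vertices and weights at most $\epsilon$. The objects $X,t,\Pi$ refer to that graph.

Let $H$ be the Hermitian matrix with entries $H_{nk}=\sqrt{x_{nk}}W_{nk}$ on the edges. Let $J$ be diagonal, with $J_v=1$ on users and $J_v=-1$ on chips. The *resolvent* of the graph is
$$\Gamma=(J+H)^{-1}.$$
Since $JH+HJ=0$, we have $\Gamma=(J+H)(I+H^2)^{-1}$. Thus the user block of $\Gamma$ is positive definite, its chip block is negative definite, and
$$\|\Gamma\|\le1,\qquad\Gamma-J=-\Gamma HJ.\tag{7}$$
Let $\Gamma^{(v)}$ be the resolvent of the graph without $v$, and let $h_v$ be column $v$ of $H$. For $a,u\ne v$, the Schur formulas read
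$$J_v\Gamma_{vv}=\frac1{1+|h_v^*\Gamma^{(v)}h_v|}\ge\frac1{1+\kappa},\qquad\Gamma_{vu}=-\Gamma_{vv}(h_v^*\Gamma^{(v)})_u,\qquad\Gamma^{(v)}_{au}=\Gamma_{au}-\frac{\Gamma_{av}\Gamma_{vu}}{\Gamma_{vv}}.\tag{8}$$

We use three standard inequalities.

- **Moment equivalence** (Khintchine's inequality and decoupling, see [12]). If $Z$ is a linear combination of the $\omega_i$, the $\bar\omega_i$ and the $\omega_i\bar\omega_j$ with $i\ne j$, then $\|Z\|_q\le C_q\|Z\|_2$. By approximation, this also applies to flights $S$ and to $\xi(S)$.
- **Efron–Stein inequalities** [13, Theorems 3.1 and 6.7]. Let $Z$ be a function of independent variables, and let $Z_e$ be its infimum over the variable of index $e$. Then $\operatorname{Var}Z\le\mathbb E\sum_e(Z-Z_e)^2$. If the sum is always at most $v$, then $\mathbb P(Z-\mathbb EZ>a)\le e^{-a^2/(2v)}$.
- **Matrix Bernstein inequality** [14, Theorem 1.6]. Let $Z$ be a sum of independent centered $n_1\times n_2$ matrices of norm at most $R$. If $\|\mathbb EZZ^*\|$ and $\|\mathbb EZ^*Z\|$ are at most $v$, then $\mathbb P(\|Z\|\ge a)\le(n_1+n_2)\exp\big(-\frac{a^2/2}{v+Ra/3}\big)$.

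The next three results are proved in the Appendix.

**Lemma 2.** *The following hold.*

1. *If $\Phi$ is convex and $1$-Lipschitz for $\|\cdot\|_F$, then $\operatorname{Var}\Phi(\Gamma)\le C/K$ and $\mathbb P(\Phi(\Gamma)-\mathbb E\Phi(\Gamma)>a)\le e^{-cKa^2}$.*
2. *For real $D=\operatorname{diag}(d_v)$, we have $\|\operatorname{tr}D(\Gamma-\mathbb E\Gamma)\|_q^2\le C_qK^{-1}\sum_vd_v^2\deg v$.*
3. *$\mathbb E\Gamma$ is diagonal, and $|\mathbb E\Gamma_{vv}-J_vt_v|\le C\deg(v)/K$.*

In particular, the entries of $\Gamma-Jt$ are $O(K^{-1/2})$ in every $L^q$. Moreover, with $\delta=\lambda K^{-1/2}$,
$$\max_{u,v}|(\Gamma-Jt)_{uv}|\le\delta\tag{9}$$
outside an event whose probability is smaller than any power of $1/K$.

**Proposition 2.** *Let $r=(r_v)$ be independent of $H$. Suppose that its coordinates are independent flights, each with finitely many steps and no Gaussian part. Put $d_v=\mathbb E|r_v|^2$, $f=Xd$ and $w=t^2d$, and assume that*
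$$\|d\|_\infty\le2\lambda,\qquad d^{\mathrm T}f+\|f\|^2+\sum_v\operatorname{Var}|r_v|^2\le C.\tag{10}$$
*Let $Q=\sum_{u\ne v}d_ud_v|\Gamma_{uv}|^2$ and $\Lambda=r^*\Gamma r-\mathbb E\,r^*\Gamma r$.*

1. *$Q$ and $\Lambda$ are bounded in every $L^q$, and*
$$\operatorname{Var}\Lambda=\sum_vt_v^2\operatorname{Var}|r_v|^2+w^{\mathrm T}Xw+(Xw)^{\mathrm T}\Pi(Xw)+o(1).\tag{11}$$
2. *Let $b_v^2=(Xw)_v\mathbf 1_{\{f_v>\lambda^{-5}\}}$. There are numbers $\tau_K\ge0$ such that*
$$\Xi_K=\tau_K\mathsf N+\sum_vJ_vt_v\,\xi(r_v+b_v\gamma_v)$$
*has bounded variance and $\mathbb Ee^{i\theta\Lambda}-\mathbb Ee^{i\theta\Xi_K}\to0$ for every real $\theta$. The standard Gaussian variables $\mathsf N,\gamma_v$ are independent of each other and of $r$.*

Note that (10) implies
$$\sum_vd_v\deg v=\sum_vf_v\le C\sqrt K,\qquad\sum_vd_v^2\deg v\le C\lambda\sqrt K.\tag{12}$$

For a flight whose steps are ordered by decreasing modulus, put
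$$\nu(S)=b^2+\sum_{i\ge2}a_i^2,\qquad\ell(S)=\nu(S)+|a_1a_2|.$$

**Lemma 3.** *Let $\Xi_K$ be of the form (5), with flights $S_{j,K}$ and bounded variance. Then every limit point of its law is of the form (5). All the limit points are Gaussian, possibly degenerate, if and only if $\sup_j\ell(S_{j,K})\to0$.*

### B. Proof of Theorem 1

Let $G$ be the resolvent of $\mathcal G$, so that $G_{00}=1/(1+\beta_K)$. Put $s=\sqrt{\Omega_K}$. Since $\pi_v\le\epsilon$ for $v\ne0$, we have $\phi_v\le C\epsilon$ for all $v$. Hence $s\le CK^{-1/2}$.

**From now on, $\pi,\phi,p,\varphi$ are divided by $s$, and $V_K$ by $s^2$.** Thus $\pi^{\mathrm T}\phi+\|\phi\|^2=1$.

The proof has five steps. Step 1 splits the graph into an inner and an outer part. Step 2 solves the averaged problem on the inner part. Step 3 linearizes $G_{00}$ around this solution. Steps 4 and 5 identify the centering and the variance.

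#### Step 1: Splitting the graph

Define
$$\mathcal A=\{v:\pi_v\ge\lambda\},\qquad\mathcal B=\{v:\pi_v<\lambda\},\qquad\partial=\{v\in\mathcal B:v^-\in\mathcal A\}.$$
The set $\mathcal A$ spans a subtree containing $0$. The definitions give
$$\sum_{a\in\mathcal A}\phi_a\le\frac1\lambda,\qquad\sum_{a\in\mathcal A}x'_{va}\le\frac{\phi_v}\lambda\le\frac1\lambda\ \ \text{for all }v,\qquad\pi_v\le\epsilon\lambda\ \ \text{on }\mathcal B\setminus\partial.\tag{13}$$
The only possible tree neighbor in $\partial$ of a vertex of $\mathcal B$ is its parent. Therefore
$$0\le(X-X')\pi_\partial\le\epsilon\lambda\ \ \text{on }\mathcal B,\qquad(X-X')\pi_\partial=0\ \ \text{on }\partial.\tag{14}$$
The same holds for $p_\partial$, since $p\le\pi$.

Conjugate $H$ by a diagonal matrix with entries in $\mathbb U$, chosen so that the tree edges inside $\mathcal A$ get phase $1$. This leaves $\det(J+H)$ and all the $|G_{uv}|$ unchanged. The diagonal matrix depends only on the phases of those edges. Since $\mathbb U$ is a group, the other phases remain i.i.d. PSK variables.

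#### Step 2: The averaged inner problem

Let $\Gamma$ be the resolvent of the graph induced on $\mathcal B$. The Schur formula gives
$$G_{\mathcal{AA}}^{-1}=J_{\mathcal A}+H_{\mathcal{AA}}-H_{\mathcal{AB}}\Gamma H_{\mathcal{BA}}=P+\mathcal E,$$
where $P$ is the expectation and $\mathcal E$ is centered.

Put $m_u=|\mathbb E\Gamma_{uu}|$ for $u\in\mathcal B$. The matrix $P$ has the entries $\sqrt{x_{ab}}$ on tree edges, the diagonal entries $J_a(1+\sum_{u\in\mathcal B}x_{au}m_u)$, and no other nonzero entry. It is invertible, because $J_{\mathcal A}P$ has a positive definite symmetric part. Starting from the leaves of $\mathcal A$, define
$$\frac1{m_a}=1+\sum_{u\in\mathcal B}x_{au}m_u+\sum_{b\in\mathcal A:\,b^-=a}x_{ab}m_b.\tag{15}$$
Let $\alpha=P^{-1}e_0/(m_0\sqrt s)$. Substitution shows that
$$\alpha_0=s^{-1/2},\qquad\alpha_a=-J_am_a\sqrt{x_{aa^-}}\,\alpha_{a^-}.\tag{16}$$
We claim that, uniformly on $\mathcal A$,
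$$c\pi_a\le\alpha_a^2\le\pi_a,\qquad\alpha_a^2=(1+o(1))p_a.\tag{17}$$

Let $\eta_a$ be the total weight of the edges appearing in (15). The key point is that
$$\sum_{b\text{ on the tree path from }0\text{ to }a}\eta_b\le C,\tag{18}$$
whatever the length of the path. First, the whole tree has $O(K)$ edges, and so has total weight $O(1)$. Second, if $b$ is the $j$-th ancestor of $a$, then $\pi_b\ge\lambda\epsilon^{-j}$. By (3), $x_{bu}\le\epsilon^{\max(j,1)}$ for all $u\in\mathcal B$. Since $K\sum_{j\ge0}\epsilon^{\max(j,1)}\le C$, we get (18).

As $e^{-\eta_b}\le m_b\le1$, the first part of (17) follows from (16) and (18).

By Lemma 2 and (13), the vector $m$ solves (2) on $\mathcal G$ up to an error $C/K+1/\lambda$. Lemma 1 then yields
$$\|m-t\|_\infty\le C/\lambda.\tag{19}$$
Consequently, for $b\in\mathcal A\setminus\{0\}$,
$$|\log m_b-\log\hat t_b|\le|1/m_b-1/\hat t_b|\le(C\eta_b+\phi_b)/\lambda .$$
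By (13) and (18), these errors sum to $O(1/\lambda)$ along any path from the root. This proves (17).

#### Step 3: Linearization

Let $r=H_{\mathcal{BA}}\alpha$. Its coordinates are independent flights, and they are independent of $\Gamma$. Put $d_v^a=x_{va}\alpha_a^2$, so that $d_v=\sum_{a\in\mathcal A}d_v^a$. By (17),
$$c\pi_\partial\le d\le\pi_\partial+\phi_{\mathcal B},\qquad\operatorname{Var}|r_v|^2=\sum_ad_v^a(d_v-d_v^a)\le2\pi_v\phi_v+\phi_v^2.\tag{20}$$
By (14), $\|X_{\mathcal{BB}}\pi_\partial\|\le1+o(1)$ and $\pi_\partial^{\mathrm T}X\pi_\partial\le1$. Hence (10) holds on $\mathcal B$, and Proposition 2 applies.

Let $H'$ be the chord part of $H$. The second order resolvent identity gives
$$\frac{G_{00}-m_0}{m_0^2s}=-L+R,\qquad L=\alpha^{\mathrm T}\mathcal E\alpha=\alpha^{\mathrm T}H'_{\mathcal{AA}}\alpha-\Lambda,\qquad|R|\le\|\mathcal E\alpha\|^2.\tag{21}$$
The two terms of $L$ are independent. The first has variance $\sum_{a,b}x'_{ab}\alpha_a^2\alpha_b^2\le1$. So $L$ is bounded in every $L^q$.

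We now show that $R$ is negligible. Writing $h_a$ for column $a$ of $H_{\mathcal{BA}}$,
$$(\mathcal E\alpha)_a=(H'_{\mathcal{AA}}\alpha)_a-h_a^*\Gamma(r-\alpha_ah_a)-\alpha_a\big(h_a^*\Gamma h_a-\mathbb E\,h_a^*\Gamma h_a\big).$$
Let $D^a=\operatorname{diag}(d_v^a)$. Given $\Gamma$, the second moments of the three terms are at most
$$\phi_a,\qquad\frac1{\alpha_a^2}\sum_{u,v}d_u^a(d_v-d_v^a)|\Gamma_{uv}|^2,\qquad\frac1{\alpha_a^2}\Big(\sum_{u\ne v}d_u^ad_v^a|\Gamma_{uv}|^2+|\operatorname{tr}D^a(\Gamma-\mathbb E\Gamma)|^2\Big).$$
We sum over $a$, using $\alpha_a^2\ge c\lambda$, (13), moment equivalence and Minkowski's inequality:
$$\mathbb E\big[|R|^q\mid\Gamma\big]^{1/q}\le\frac{C_q}\lambda\Big(1+\sum_v\operatorname{Var}|r_v|^2+Q+\sum_a|\operatorname{tr}D^a(\Gamma-\mathbb E\Gamma)|^2\Big).$$
Since $\sum_a(d_v^a)^2\le d_v^2$, Lemma 2 and (12) show that the last sum tends to zero in $L^q$. The other terms in the bracket are bounded in $L^q$. Therefore
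$$\|R\|_q\le C_q/\lambda.\tag{22}$$

#### Step 4: The centering

Let $Z=|\det(J+H)|/\mathbb E|\det(J+H)|$. By Proposition 1,
$$G^\circ:=\frac1{1+\beta_K^\circ}=\mathbb E[G_{00}Z].$$
Changing the phase of an edge $uv$ multiplies the determinant by a $2\times2$ determinant. This changes $\log Z$ by at most $C(\sqrt{x_{uv}}|G_{uv}|+x_{uv})$. The squares of these bounds sum to at most
$$C\epsilon\|G\|_F^2+CK^2\epsilon^2\le C.$$
So $\log Z-\mathbb E\log Z$ has a sub-Gaussian upper tail. Since $\mathbb E\log Z\le0$, the variable $Z$ is bounded in every $L^q$.

By (13), the edges that meet $\mathcal A$ have total weight at most $C+\sum_v\phi_v/\lambda\le C\sqrt K$. Lemma 2 gives $\|G_{uv}\|_4\le CK^{-1/2}$ for $u\ne v$. The Efron–Stein inequality, applied conditionally on $\Gamma$, then yields
$$\mathbb E\big(Z-\mathbb E[Z\mid\Gamma]\big)^2\le\frac CK\sum_{e\cap\mathcal A\ne\emptyset}x_e\longrightarrow0.$$
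On the other hand, $\mathbb E[L\mid\Gamma]=-\operatorname{tr}\big(\operatorname{diag}(d)(\Gamma-\mathbb E\Gamma)\big)$ tends to zero in $L^2$, by Lemma 2 and (12). These two facts give $\mathbb E[LZ]\to0$.

Multiplying (21) by $Z$ and taking expectations gives $G^\circ-m_0=o(s)$. Now $\beta_K-\beta_K^\circ=(G^\circ-G_{00})/(G^\circ G_{00})$. The denominator is bounded below, and equals $m_0^2+o(1)$ in every $L^q$. We conclude that
$$\Big\|\frac{\beta_K-\beta_K^\circ}s-L\Big\|_q\longrightarrow0\qquad\text{for every }q.\tag{23}$$

#### Step 5: The variance

We have $\operatorname{Var}L=\sum_{a,b}x'_{ab}\alpha_a^2\alpha_b^2+\operatorname{Var}\Lambda$, where $\operatorname{Var}\Lambda$ is given by (11) on $\mathcal B$. Write $\tilde X=X_{\mathcal{BB}}$.

By Lemma 2 and (19), the solution of (2) on $\mathcal B$ is $t_{\mathcal B}+o(1)$. The corresponding matrix $\Pi$ is therefore within $o(1)$, in spectral norm, of
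$$\tilde\Pi=(t_{\mathcal B}^{-2}-\tilde X)^{-1}.$$
Each term in the expression of $\operatorname{Var}L$ is bounded, and is a quadratic form with nonnegative coefficients in the $\alpha_a^2$ or the $d_v^a$. So uniform relative errors $o(1)$ in these numbers change it by $o(1)$.

Let $\psi=(X'p_{\mathcal A})_{\mathcal B}$. By (17), and because $\hat t_v=t_v(1+O(\epsilon))$, we may replace
$$w\ \text{ by }\ p_\partial+t^2\psi,\qquad t_v^2\operatorname{Var}|r_v|^2\ \text{ by }\ 2(p_\partial)_v\psi_v+t_v^2\psi_v^2-\sum_{a\in\mathcal A}(t_vx'_{va}p_a)^2 .$$
On $\mathcal B$ we have
$$\tilde\Pi=t^2+t^2\tilde X\tilde\Pi=t^2+t^2\tilde Xt^2+t^2\tilde X\tilde\Pi\tilde Xt^2.$$
Put $\tilde\varphi=\psi+\tilde Xp_\partial$. Expanding (11) with these identities and (14) gives
$$\operatorname{Var}L=p_{\mathcal A\cup\partial}^{\mathrm T}X'p_{\mathcal A\cup\partial}+\tilde\varphi^{\mathrm T}\tilde\Pi\tilde\varphi-\sum_{v\in\mathcal B}\sum_{a\in\mathcal A}(t_vx'_{va}p_a)^2+o(1).$$
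We compare the three terms with those of (4).

- By (13), $\|p_{\mathcal B\setminus\partial}\|=o(1)$, while $\|\varphi\|\le1$. So the first term is $p^{\mathrm T}\varphi+o(1)$.
- By (13) and (14), $\|\tilde\varphi-\varphi_{\mathcal B}\|$ and $\|\varphi_{\mathcal A}\|$ tend to zero. Bounding row and column sums gives $\|X_{\mathcal{AB}}\|^2\le\kappa(\epsilon+1/\lambda)$. Lemma 1 then implies $\|\Pi_{\mathcal{BB}}-\tilde\Pi\|\to0$. So the second term is $\varphi^{\mathrm T}\Pi\varphi+o(1)$.
- The squares missing from the third term sum to at most $\|\phi_{\mathcal A}\|^2+\epsilon\lambda\sum_v\phi_v=o(1)$.

Hence $\operatorname{Var}L=V_K+o(1)$, and in particular $V_K\le C$.

It remains to bound $V_K$ from below. By (17), $p\ge c\pi$ on $\mathcal A\cup\partial$. Therefore
$$p^{\mathrm T}\varphi\ge c\,\pi^{\mathrm T}\phi-o(1),\qquad\varphi^{\mathrm T}\Pi\varphi\ge c\|\phi\|^2-o(1).$$
The last sum in (4) is at most $\varphi^{\mathrm T}\Pi\varphi$ by Lemma 1, and at most $\pi^{\mathrm T}\phi$ by (3). Thus
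$$V_K\ge\max\big(c\,\pi^{\mathrm T}\phi,\ c\|\phi\|^2-\pi^{\mathrm T}\phi\big)-o(1).$$
This is bounded away from zero, because $\pi^{\mathrm T}\phi+\|\phi\|^2=1$. Together with (23), this proves Theorem 1. ∎

### C. Proof of Theorem 2

#### The limit points

We keep the normalization of Section V-B. For real $a$,
$$2a\operatorname{Re}\omega\ \overset{d}{=}\ \operatorname{sign}(a)\,\xi\big(\sqrt{|a|}(\omega_1+\omega_2)\big).\tag{24}$$
So $\alpha^{\mathrm T}H'_{\mathcal{AA}}\alpha$ is of the form (5), with one flight for each chord inside $\mathcal A$. By Proposition 2, $L$ is asymptotically distributed as a variable of the form (5), with one further flight for each $v\in\mathcal B$.

Lemma 3, (23) and the bounds on $V_K$ show that the limit points of $\chi_K$ are of the form (5). By Theorem 1, they have variance one. This proves part 1.

#### The Gaussian criterion

By Lemma 3, it suffices to show that (6) holds if and only if $\sup\ell(S)\to0$, the supremum being taken over these flights.

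Some terms of (6) are always negligible. We have $\phi_v\le1/\lambda$ on $\mathcal A$, and $x'_{uv}\pi_u\pi_v\le\epsilon\lambda^2$ for $u,v\in\mathcal B$. For the flight of a chord $ab$ inside $\mathcal A$, (17) gives $\ell^2\asymp x'_{ab}\pi_a\pi_b$.

Now consider $S=r_v+b_v\gamma_v$ for $v\in\mathcal B$. The following comparisons hold up to additive errors that are $o(1)$ uniformly in $v$.

The squared steps of $r_v$ are termwise comparable to the numbers $x_{va}\pi_a$, $a\in\mathcal A$. If $v\in\partial$, the tree edge gives the largest of these numbers, namely $\pi_v$. If $v\notin\partial$, they are all at most $\epsilon\lambda$. In both cases,
$$\sum_{i\ge2}a_i^2\asymp(X'\pi_{\mathcal A})_v,\qquad(a_1a_2)^2\asymp\max_{a\in\mathcal A}x'_{va}\pi_a\pi_v .$$
Next, $\|X\phi\|_\infty\le CK^{-1/2}$ by Cauchy–Schwarz. With (13), (14) and (20), this gives
$$b_v^2\asymp f_v\asymp(X'\pi_{\mathcal B})_v.$$
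Hence $\nu(S)\asymp\phi_v$, and part 2 follows.

#### The converse

A Gaussian part $b\gamma$ can be approximated by many small steps, and $\tau\mathsf N$ by many small terms (24). After truncation and rescaling, the following laws are therefore dense in $\mathcal L$: finite sums $\sum_j\varsigma_j\xi(S_j)$ of variance one, in which each flight has no Gaussian part and a finite number, at least two, of nonzero steps. By a diagonal argument, it suffices to realize such a law.

For each $j$, create a vertex $v_j$, which is a user if $\varsigma_j=-1$ and a chip if $\varsigma_j=1$. For each step $a$ of $S_j$, join $0$ to $v_j$ by a path with new internal vertices. Its length is given by the following table.

| | $a>0$ | $a<0$ |
|---|---|---|
| $v_j$ is a user | 2 | 4 |
| $v_j$ is a chip | 5 | 3 |

Give weight $\epsilon$ to every edge of the path except the last. Choose the last weight so that the product along the path is $a^2\epsilon^6$. For large $K$, this weight is at most $\epsilon$. All other weights are zero.

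Then $s\asymp\epsilon^6$, $\mathcal B=\{v_j\}$ and $\Gamma=J_{\mathcal B}$, and all the $m_a$ tend to $1$. By (16), $\alpha$ changes sign at each user along a path and keeps its sign at each chip. So the steps of $\sqrt s\,\epsilon^{-3}r_{v_j}$ converge to those of $S_j$, signs included.

By (21) and (23), $\epsilon^{-6}(\beta_K-\beta_K^\circ)$ converges in distribution to $\sum_j\varsigma_j\xi(S_j)$, and its second moment tends to one. By Theorem 1, $\chi_K$ has the same limit. ∎

## Appendix

### A. Proof of Lemma 1

On nonpositive vectors, the map $z\mapsto-\log(1+Xe^z)$ is a contraction for $\|\cdot\|_\infty$, with ratio $\kappa/(1+\kappa)$. This gives existence, uniqueness and the bounds on $t$. Under the hypothesis of part 1, the map moves $\log m$ by at most $a$, and part 1 follows.

The symmetric nonnegative matrix $tXt$ has row sums $1-t_v\le\kappa/(1+\kappa)$. Part 2 follows from $\Pi=t\sum_{j\ge0}(tXt)^j\,t$. ∎

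### B. Proof of Lemma 2

Changing the phase of an edge $e=uv$ adds a matrix $\Delta$ to $H$. The new resolvent is
$$\Gamma^e=\Gamma-\Gamma(\Delta-\Delta\Gamma^e\Delta)\Gamma.$$
The middle factor is supported on $\{u,v\}^2$. Its off-diagonal entries are $O(\sqrt{x_e})$, and its diagonal entries are $O(x_e)$. Hence, for any Hermitian $B$ and any choice of the new phases,
$$\sum_e|\operatorname{tr}B(\Gamma-\Gamma^e)|^2\le C\epsilon\sum_{u\ne v}|(\Gamma B\Gamma)_{uv}|^2+C\epsilon\sum_v\deg(v)|(\Gamma B\Gamma)_{vv}|^2.\tag{25}$$

For part 1, let $B$ be a subgradient of $\Phi$ at $\Gamma$. Then $\Phi(\Gamma)-\Phi(\Gamma^e)\le\operatorname{tr}B(\Gamma-\Gamma^e)$, and (25) is at most $C\epsilon$. The Efron–Stein inequalities give the result.

For part 2, take $B=\pm D$. By (7),
$$\|\Gamma D\Gamma-D\|_F^2\le4\|HD\|_F^2=4\sum_vd_v^2\deg v.$$
So (25) is at most $C\epsilon\sum_vd_v^2\deg v$, and both tails are sub-Gaussian at this scale.

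For part 3, the law of $H$ is invariant under diagonal conjugations with entries in $\mathbb U$. Hence $\mathbb E\Gamma$ is diagonal, and part 1 gives $\mathbb E|\Gamma_{uv}|^2\le C/K$ for $u\ne v$.

Put $m_v=|\mathbb E\Gamma_{vv}|$ and $z=|h_v^*\Gamma^{(v)}h_v|$. Given $\Gamma^{(v)}$, the variance of $z$ is at most $\epsilon\deg v$. Its conditional mean has variance at most $C\deg(v)^2/K$, by part 1. The last identity in (8) gives $\mathbb Ez=(Xm)_v+O(\deg(v)/K)$. Since $|\mathbb E(1+z)^{-1}-(1+\mathbb Ez)^{-1}|\le\operatorname{Var}z$, we obtain
$$1/m_v=1+(Xm)_v+O(\deg(v)/K).$$
Lemma 1 gives $\|m-t\|_\infty\le C/K$. Inserting this bound in the last equation proves part 3. ∎

### C. Proof of Proposition 2

Let $D=\operatorname{diag}(d)$. The variables below have polynomially bounded moments, so the exceptional event in (9) contributes negligibly to their expectations.

#### Step 1: The mean of $Q$

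Put $\hat q_v=\sum_{u\ne v}d_u|\Gamma_{vu}|^2$ and $q_v=\mathbb E\hat q_v$, so that $\mathbb EQ=d^{\mathrm T}q$. By (8),
$$\mathbb E\frac{\hat q_v}{\Gamma_{vv}^2}=\sum_ax_{va}\,\mathbb E\sum_{u\ne v}d_u|\Gamma_{au}^{(v)}|^2 .$$
On the event (9), the last identity in (8) gives
$$\sum_{u\ne v}d_u|\Gamma_{au}^{(v)}|^2=w_a+\hat q_a+O\big(\delta(d_a+\hat q_a+\hat q_v)+\delta^2d_v\big).$$
Hence $(t^{-2}-X)q=Xw+e$, where
$$|e_v|\le C\delta\big(f_v+(Xq)_v+q_v\big)+C\delta^2d_v\deg v+K^{-10}.$$
Since $\|\Pi\|\le C$, it follows that $\|q\|\le C$ and $\|q-\Pi Xw\|\to0$.

Take the scalar product of the equation with $w$. This gives
$$d^{\mathrm T}q=w^{\mathrm T}Xw+(Xw)^{\mathrm T}q+w^{\mathrm T}e.$$
By (10) and (12), $|w^{\mathrm T}e|\le C\delta\,d^{\mathrm T}q+o(1)$. Therefore
$$\mathbb EQ=w^{\mathrm T}Xw+(Xw)^{\mathrm T}\Pi(Xw)+o(1).\tag{26}$$
The variable $\sqrt Q$ is a convex, $2\lambda$-Lipschitz function of $\Gamma$. By Lemma 2, all the moments of $Q$ are bounded, and $Q-\mathbb EQ\to0$ in probability.

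#### Step 2: The moments of $\Lambda$

Write
$$\Lambda=\sum_v\Gamma_{vv}\,\xi(r_v)+\sum_{u\ne v}\bar r_u\Gamma_{uv}r_v+\operatorname{tr}D(\Gamma-\mathbb E\Gamma).\tag{27}$$
By Lemma 2 and (12), all the moments of the last term tend to zero. Given $\Gamma$, the first two terms are centered and orthogonal. Their conditional variances are $\sum_v\Gamma_{vv}^2\operatorname{Var}|r_v|^2$ and $Q$. Moment equivalence, (9) and (26) prove part 1.

#### Step 3: The heavy vertices

Let $F=\{v:f_v>\lambda^{-5}\}$, so that $|F|\le C\lambda^{10}$. Let $U$ be its complement, and $\Gamma^U$ the resolvent of the graph induced on $U$. Condition (10) still holds on $U$. By Lemmas 1 and 2, $\mathbb E\Gamma^U_{uu}=J_ut_u+\tilde O(1/K)$.

The block inversion formula gives
$$r^*\Gamma r=r_U^*\Gamma^Ur_U+z^*\Gamma_{FF}z,\qquad z=r_F-H_{FU}\Gamma^Ur_U .$$
For $v\in F$, put $z'_v=r_v-\sum_{u\in U}H_{vu}J_ut_ur_u$. By (7) and (12),
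$$\mathbb E|z_v-z'_v|^2\le\epsilon\sum_ud_u\big(\deg u+\tilde O(1/K)\big)=\tilde O(K^{-1/2}).$$
Also $\mathbb E|z'_v|^2=d_v+b_v^2+\tilde O(1/K)=O(\lambda)$. Together with (9), this gives
$$z^*\Gamma_{FF}z-\sum_{v\in F}J_vt_v|z'_v|^2\longrightarrow0\quad\text{in }L^1.$$

Given $(\Gamma^U,r_U)$, the $z'_v$ are independent. Each $z'_v-r_v$ is then a combination of PSK variables, whose coefficients have moduli $\sqrt{x_{vu}}t_u|r_u|$.

In $\exp(i\theta J_vt_v|z'_v|^2)$, replace these PSK variables one at a time by $\mathcal{CN}(0,1)$ variables. The moments of order at most two agree, and the third derivatives of the function grow at most cubically. By Taylor's formula, the expected total error is $\tilde O(K\epsilon^{3/2})$.

The resulting Gaussian variable has conditional variance $\sum_{u\in U}x_{vu}t_u^2|r_u|^2$. By (10), this is $b_v^2+\tilde O(1/K)$ in $L^2$. All these errors remain $o(1)$ after summation over $F$.

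Thus the conditional characteristic function of $z^*\Gamma_{FF}z-\mathbb E\,z^*\Gamma_{FF}z$, given $(\Gamma^U,r_U)$, is within $o(1)$ in probability of the characteristic function of
$$\sum_{v\in F}J_vt_v\,\xi(r_v+b_v\gamma_v).$$

#### Step 4: The light vertices

Let $B$ be the off-diagonal part of $D^{1/2}\Gamma^UD^{1/2}$. We first show that, with probability tending to one,
$$\|B\|\le C\lambda^{-3/2}.\tag{28}$$
Split $U$ into $U_1=\{u\in U:d_u\deg u>\lambda^{-5}\}$ and $U_2=U\setminus U_1$.

By (12), $|U_1|=\tilde O(\sqrt K)$. Apply Lemma 2 to the forms $a^*\Gamma^Ua$, where $a$ runs over a $\frac14$-net of the unit sphere of $\mathbb C^{U_1}$ with at most $9^{2|U_1|}$ points. With probability tending to one, the $U_1\times U_1$ block of $\Gamma^U-\mathbb E\Gamma^U$ has norm $\tilde O(K^{-1/4})$.

The matrix $Z=H_{UU_2}D_{U_2}^{1/2}$ is a sum over the edges of independent centered matrices of norm $\tilde O(K^{-1/2})$. The matrices $\mathbb EZZ^*$ and $\mathbb EZ^*Z$ are diagonal. Their entries are bounded by the $f_v$, $v\in U$, and by the $d_u\deg u$, $u\in U_2$, hence by $\lambda^{-5}$. Bernstein's inequality gives $\|Z\|\le C\lambda^{-2}$ with probability tending to one. By (7), the columns of $D^{1/2}(\Gamma^U-J)D^{1/2}$ indexed by $U_2$ then form a matrix of norm at most $C\lambda^{-3/2}$.

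Erasing the diagonal at most doubles the spectral norm. Since $B$ is Hermitian, these two bounds prove (28).

Let $\zeta_u=r_u/\sqrt{d_u}$, omitting the vertices with $d_u=0$, and let $B'_{uv}=\bar\zeta_uB_{uv}\zeta_v$. By Hoeffding's inequality, $\max_u|\zeta_u|^2\le C\lambda$ with probability tending to one. So $\|B'\|\to0$ in probability.

Given $B$, the variable $\|B'\|_F^2$ has mean $\|B\|_F^2$ and variance at most $C\|B\|^2\|B\|_F^2$. Put $\tau_K^2=\mathbb E\|B\|_F^2$. By Step 1 applied on $U$, the sequence $\tau_K$ is bounded and $\|B'\|_F^2-\tau_K^2\to0$ in probability.

Now multiply each $r_u$, $u\in U$, by a new independent PSK variable $\omega_u$. This does not change the joint law of $(\Gamma^U,r_U)$. By (27) applied on $U$, the centered form $r_U^*\Gamma^Ur_U$ has the law of
$$\sum_{u\in U}J_ut_u\,\xi(r_u)+\omega^*B'\omega+o_{L^2}(1).$$
Condition on $(\Gamma^U,r_U)$, which fixes the first sum, and replace the $\omega_u$ one at a time by Gaussian variables. The characteristic function of $\omega^*B'\omega$ changes by at most
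$$C|\theta|^3\sum_u\Big(\sum_v|B'_{uv}|^2\Big)^{3/2}\le C|\theta|^3\|B'\|\,\|B'\|_F^2 .$$
Since $\operatorname{tr}B'=0$, the Gaussian form has the law of $\sum_il_i(|\gamma_i|^2-1)$, where the $l_i$ are the eigenvalues of $B'$. Its characteristic function is therefore $e^{-\theta^2\tau_K^2/2}+o(1)$ in probability.

Combining this with Step 3 proves the convergence in part 2. Finally,
$$\operatorname{Var}\xi(r_v+b_v\gamma_v)=\operatorname{Var}|r_v|^2+2d_vb_v^2+b_v^4,$$
and $b_v^2\le f_v$. So $\operatorname{Var}\Xi_K$ is bounded, by (10). ∎

### D. Proof of Lemma 3

Consider first a single sequence of flights with $\operatorname{Var}\xi(S)$ bounded. We have
$$\operatorname{Var}\xi(S)=2a_1^2\nu+\nu^2-\sum_{i\ge2}a_i^4\ge a_1^2\nu+\nu^2.$$
Along a subsequence, one of two cases occurs.

*Case 1: $a_1$ converges.* We may assume that each $a_i$ converges, and that $\mathbb E|S|^2$ converges. Since $a_i^2\le C/i$, Lindeberg's theorem shows that $S$ converges in distribution to a flight $S_\infty$. Its steps are the limiting steps, and the remaining variance goes into its Gaussian part. Moreover $\ell(S)\to\ell(S_\infty)$. If this limit is zero, then $\xi(S_\infty)=0$. Otherwise $\xi(S_\infty)$ is nondegenerate and bounded below.

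*Case 2: $|a_1|\to\infty$.* Then $\nu\to0$. Put $S'=S-a_1\omega_1$. Rotating by $\bar\omega_1$ gives
$$\xi(S)\overset d=2\operatorname{Re}(a_1S')+o_{L^2}(1).$$
The flights $a_1S'$ have bounded variance. As in Case 1, we may assume that they converge to a flight with steps $c_i=\lim a_1a_i$, $i\ge2$. The limit of $\xi(S)$ is then a Gaussian variable plus $\sum_i2c_i\operatorname{Re}\omega_i$, which is of the form (5) by (24). Also $\ell(S)\to|c_2|$.

In both cases, the limit is Gaussian if $\ell(S)\to0$. Otherwise it has a nondegenerate convolution factor that is bounded on one side.

Now order the terms of $\Xi_K$ by decreasing variance, so that the $j$-th variance is at most $C/j$. Extract a subsequence along which the total variance converges, and each fixed term converges as above. By moment equivalence, the individual variances converge too, and
$$\sum_{j>m}\mathbb E\,\xi(S_{j,K})^4\le C/m.$$
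By Lyapunov's theorem, the sum over $j>m$ is close to a Gaussian variable when $m$ is large, uniformly in $K$. Hence the limit of $\Xi_K$ is the independent sum of the individual limits and of a Gaussian variable. It is of the form (5), and it is Gaussian if $\sup_j\ell(S_{j,K})\to0$.

Conversely, suppose that $\ell(S_{j_K,K})\ge c$ along a subsequence. Then some limit of $\Xi_K$ has a nondegenerate convolution factor that is bounded on one side. By Cramér's theorem [15, Section XV.8], every convolution factor of a Gaussian law is Gaussian. So this limit is not Gaussian. ∎

### E. Proof of Corollary 1

Let $\Gamma$ be the resolvent of $\mathcal G-0$, and put $s=\Theta_K/\sqrt K\asymp\|g\|/K$. With $r=y/\sqrt{\rho s}$, we have $\beta_K/s=-r^*\Gamma r$.

The vector $d_n=x_{n0}/s$ is supported on the chips, and it is bounded because $\liminf\|g\|>0$. The vector $f_k\asymp g_k/\|g\|$ is supported on the users. The moduli $|r_n|$ are constant. Hence (10) holds.

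Since $Xw=g/(Ks)$, formula (11) gives $\operatorname{Var}(\beta_K/s)\to1$. By Lemma 2 and (12),
$$\frac{|\mathbb E\beta_K-\bar\beta_K|}s\le\frac CK\sum_nd_n\deg n\longrightarrow0 .$$

By part 2 of Proposition 2, $(\beta_K-\bar\beta_K)/s$ is asymptotically distributed as
$$\tau_K\mathsf N-\sum_{k\in F}\mu_k(|\gamma_k|^2-1),\qquad F=\{k:f_k>\lambda^{-5}\}.$$
Both sequences have bounded fourth moments, so $\tau_K^2=1-\sum_{k\in F}\mu_k^2+o(1)$. Lemma 1 gives $\sum_k\mu_k^2\le1$. The $\mu_k$ with $k\notin F$ are uniformly small, so by Lyapunov's theorem they may be exchanged with a Gaussian term of the same variance. This proves the stated approximation.

Since $\mu_k\asymp g_k/\|g\|$, the criterion for normality follows from Lemma 3. Finally, $\max_kg_k\le C$, and
$$\|g\|\ge K^{-1/2}\sum_kg_k\ge cK^{-3/2}\operatorname{tr}\Big(D_0\sum_{k\ge1}D_k\Big).$$
This gives the last assertion. ∎

## References

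[1] A. Kammoun, M. Kharouf, W. Hachem and J. Najim, "A central limit theorem for the SINR at the LMMSE estimator output for large-dimensional signals," *IEEE Trans. Inf. Theory*, vol. 55, 2009. arXiv:0810.1808.

[2] D. Tse and O. Zeitouni, "Linear multiuser receivers in random environments," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[3] G.-M. Pan, M.-H. Guo and W. Zhou, "Asymptotic distributions of the signal-to-interference ratios of LMMSE detection in multiuser communications," *Ann. Appl. Probab.*, vol. 17, 2007.

[4] A. L. Moustakas and P. Kazakopoulos, "SINR statistics of correlated MIMO linear receivers," arXiv:1209.3047.

[5] W. Hachem, P. Loubaton and J. Najim, "A CLT for information-theoretic statistics of Gram random matrices with a given variance profile," *Ann. Appl. Probab.*, vol. 18, 2008.

[6] R. Wang, G. Pan and D. Jiang, "Phase transition of spectral fluctuations in large Gram matrices with a variance profile: a unified framework for sparse CLTs," arXiv:2602.04302.

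[7] S. O'Rourke, D. Renfrew and A. Soshnikov, "Fluctuations of matrix entries of regular functions of sample covariance random matrices," arXiv:1106.0320.

[8] A. Pizzo, D. Renfrew and A. Soshnikov, "Fluctuations of matrix entries of regular functions of Wigner matrices," *J. Stat. Phys.*, vol. 146, 2012.

[9] B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee, "Asymptotic distribution of random quadratic forms," arXiv:2203.02850.

[10] C. D. Godsil and I. Gutman, "On the matching polynomial of a graph," in *Algebraic Methods in Graph Theory*, North-Holland, 1981.

[11] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

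[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
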